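# ON THE ARITY OF σ-EXTENSIONS OF POLYNOMIAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every continuous piecewise linear function on $\mathbf R^n$ is a linear combination of maxima of $n+1$ affine functions. We ask what takes the place of $n+1$ in the σ-extension of the space of polynomials of degree at most $D$, that is, for linear combinations of maxima of such polynomials. For $D\ge2$ and $n\ge D^4$ the answer is $n\log_2(D\log_2D)+O(n)$, with an absolute constant in the remainder. For quadratic functions it lies between $\frac32n-O(n^{2/3})$ and $8(n+1)$. The lower bounds are local and remain true when arbitrary $C^\infty$ functions are admitted under the maxima. Consequently, for large $n$, the spaces of all polynomials, all analytic functions and all $C^\infty$ functions on $\mathbf R^n$ require maxima of at least $\frac14n\log_2n$ arguments.

**Keywords:** σ-extension, discrete maximum, piecewise quadratic functions, arity, sign patterns.

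## 1. INTRODUCTION

Let $\mathbf F_0$ be a linear space of real functions. Its *σ-extension* $\mathbf F$ is the smallest linear space that contains $\mathbf F_0$ and is closed under finite maxima. Eremin [1] proposed this construction as a framework for piecewise programming with linear, quadratic and more general pieces. He showed that each member of $\mathbf F$ has the form

$$\max_{j\in J}f_j-\max_{i\in I}g_i,\qquad f_j,g_i\in\mathbf F_0. \tag{1.1}$$

The maxima in (1.1) may be arbitrarily long. Suppose that we allow any number of terms and try to make each maximum short. We call the *arity* of $\mathbf F_0$ the least $k$ such that $\mathbf F$ is spanned by maxima of at most $k$ members of $\mathbf F_0$, or $+\infty$ if there is no such $k$. For the polynomials of degree at most $D$ on $\mathbf R^n$, we denote the arity by $\operatorname{ar}(n,D)$.

It is known that $\operatorname{ar}(n,1)=n+1$. Linearizing at a point, and in the other direction taking the monomials as new variables, one deduces

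$$n+1\le\operatorname{ar}(n,D)\le\binom{n+D}{D}.$$

At most $n+1$ generic smooth functions on $\mathbf R^n$ take a common value at a point, so one might expect the left-hand side to be exact. This is false already for quadratic functions. We prove

$$\tfrac32n-O(n^{2/3})\le\operatorname{ar}(n,2)\le8(n+1), \tag{1.2}$$

and give an explicit example showing that $\operatorname{ar}(527,2)\ge559$. Our main result is the pair of estimates

$$n\,[\log_2(D\log_2D)-6]\le\operatorname{ar}(n,D)\le(n+1)\,[\log_2(D\log_2D)+7]. \tag{1.3}$$

The right one holds for all $n\ge1$ and $D\ge2$. The left one holds for $D\ge D_0$ and $n\ge D^4$, where $D_0$ is an absolute constant.

The examples behind the lower bounds cannot be shortened by raising the degree, or even by passing to $C^\infty$ functions. Hence the arity of the space of all polynomials grows faster than linearly in $n$. We do not determine the constant factor in (1.2), nor the order of $\operatorname{ar}(n,D)$ when $D$ grows faster than every power of $n$.

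The closest earlier works concern affine pieces. The bound $n+1$ is due to Wang and Sun [2]. Koutschan, Moser, Ponomarchuk and Schicho [3] proved it optimal, and [4] determines the minimal arity of an individual piecewise linear function. We know of no earlier improvement of the elementary bounds above for $D\ge2$. Two recent papers settle neighbouring questions. The theorem of [5] implies that two rounds of the operation $f\mapsto f^+$, combined with linear operations, generate $\mathbf F$ for every $\mathbf F_0$. The counterexample in [6] shows that some continuous piecewise polynomials lie outside the σ-extension of the polynomials.

Our upper bound is a short combination of known tools: an identity from [3], the shortening of inclusion–exclusion formulas by a missing sign pattern (see [7]), and Warren's theorem [8]. The main work is in the lower bounds. Their alternating sum is modelled on the affine invariants of [3, 4] and on the fans of real algebraic geometry [9]. Discarding higher-order terms by scaling is also used in [6]. The new step is a construction in which this sum has many more independent signs than there are variables.

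## 2. SHORTENING OF MAXIMA

The following identity appears for affine functions in [3, Lemma 2.3].

**Lemma 2.1.** *Let $\{1,\dots,k\}$ be split into nonempty sets $S$ and $T$, and let $\min_{j\in S}f_j\le\max_{j\in T}f_j$ everywhere. Then*

$$\sum_{U\subset S}(-1)^{|U|}\max_{j\in U\cup T}f_j=0. \tag{2.1}$$

**Proof:** At a given point choose $j_0\in S$ with $f_{j_0}\le\max_{j\in T}f_j$. For $j_0\notin U$, the terms of $U$ and $U\cup\{j_0\}$ cancel. ∎

Warren's theorem [8] states that $k\ge d$ polynomials of degree at most $D$ in $d$ real variables realize at most $(4\mathrm eDk/d)^d$ sign vectors from $\{-1,1\}^k$.

**Theorem 2.1.** *For $n\ge1$ and $D\ge2$,*

$$\operatorname{ar}(n,D)\le(n+1)\,[\log_2(D\log_2D)+7].$$

**Proof:** Put $\ell=\log_2D\ge1$ and $c_0=\ell+\log_2\ell+7$. Then $c_0\le8\ell$, so

$$4\mathrm eDc_0\le32\mathrm eD\ell<128D\ell=2^{c_0}.$$

Since $2^c/c$ increases for $c\ge2$, we have $4\mathrm eDc<2^c$ for all $c\ge c_0$.

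Let $f_1,\dots,f_k$ have degree at most $D$, with $k\ge(n+1)c_0$. By Warren's theorem, the polynomials $f_j(x)-t$ in the $n+1$ variables $(x,t)$ miss some sign vector. This vector is not constant, because the constant ones occur for large $|t|$. Let $S$ and $T$ be its positive and negative positions. Then $\min_Sf_j\le\max_Tf_j$ everywhere, and (2.1) expresses $\max(f_1,\dots,f_k)$ through shorter maxima. Starting from (1.1), we repeat this step until all maxima have fewer than $(n+1)c_0$ arguments. ∎

## 3. A CRITERION OF IRREDUCIBILITY

A system of polynomials $P_1,\dots,P_k$ will be called *irreducible* if

$$\max(0,P_1,\dots,P_k)$$

does not coincide, in any neighbourhood of the origin, with a linear combination of maxima of at most $k$ functions of class $C^\infty$. In that case every space of $C^\infty$ functions containing the $P_j$ has arity at least $k+1$. Adding unused variables preserves irreducibility, as one sees by restricting to the original ones.

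By a *family* we mean a collection $g=(g^\sigma)$, indexed by $\sigma\in\{-1,1\}^k$, of germs of real functions of $s\to+0$. A family is *simple* if

$$g^\sigma(s)=(c(\sigma)+o(1))\,s^\lambda,\qquad c(\sigma)\ne0\ \text{ for all }\sigma,$$

where $\lambda$ does not depend on $\sigma$, and $\operatorname{sign}c(\sigma)$ depends on at most one coordinate of $\sigma$. We call $\lambda$ the *order* and $\operatorname{sign}c(\sigma)$ the *sign* of $g$. A finite-dimensional linear space of families is *simple* if all its nonzero members are simple.

Subspaces of simple spaces are simple. So is a sum of simple spaces whose sets of orders are pairwise disjoint. In particular, simple families of distinct orders span a simple space.

**Lemma 3.1.** *A simple space of dimension $d$ has at most $d$ orders. Two of its members with the same order have proportional leading coefficients $c(\cdot)$.*

**Proof:** Members of distinct orders are linearly independent. Let $g,g'$ have the same order and leading coefficients $c,c'$. Choose $\mu$ so that $c-\mu c'$ vanishes at one $\sigma$. If it did not vanish identically, then $g-\mu g'$ would be nonzero and not simple. ∎

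Give each variable $x_i$ a *weight* $w_i>0$, so that the monomial $x^\alpha$ has weight $(w,\alpha)$. Give it also a *value*, which is a bounded family $\xi_i=(\xi_i^\sigma)$. Let $E_\chi$ be the span of the families $\xi^\alpha$ with $(w,\alpha)=\chi$.

**Lemma 3.2.** *Suppose that for some $\Lambda>0$:*

1) *all the spaces $E_\chi$ with $\chi\le\Lambda$ are simple;*

2) *for each $j$, the monomials of $P_j$ have a common weight at most $\Lambda$, and the family $P_j(\xi)$ is nonzero with sign $\sigma_j$.*

*Then the system $P_1,\dots,P_k$ is irreducible.*

**Proof:** The weights of monomials form a discrete set. Choose $\delta>0$ so that distinct weights not exceeding $\Lambda$ differ by more than $\delta$, and no weight lies in $(\Lambda,\Lambda+\delta]$. The spaces in 1) have finitely many orders, all nonnegative. Choose $\varepsilon>0$ so that $\varepsilon\lambda<\delta$ for each of these orders $\lambda$. Consider the curves

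$$x_i^\sigma(t)=t^{w_i}\xi_i^\sigma(t^\varepsilon),\qquad t\to+0,$$

which tend to the origin, and the space

$$E=\sum_{\chi\le\Lambda}\{\,t^\chi g(t^\varepsilon)\mid g\in E_\chi\,\}.$$

The orders of the summand with index $\chi$ lie in $[\chi,\chi+\delta)$. Hence $E$ is simple, and all its orders are less than $\Lambda+\delta$.

For a function $F$ defined near the origin and a single $\sigma$, write $\pi_\sigma F=g$ if $g\in E$ and

$$F(x^\sigma(t))=g^\sigma(t)+o(t^{\Lambda+\delta}).$$

Such a $g$ is unique when it exists. Thus $\pi_\sigma$ is linear on its domain, and it depends only on the germ of $F$ at the origin. By Taylor's formula, $\pi_\sigma\varphi$ exists for every $\varphi\in C^\infty$ and does not depend on $\sigma$. Define

$$\Pi(F)=\sum_\sigma\sigma_1\cdots\sigma_k\;\pi_\sigma F\in E. \tag{3.1}$$

Let $F=\max(\varphi_1,\dots,\varphi_k)$ with $\varphi_i\in C^\infty$, repetitions being allowed, and put $g_i=\pi_\sigma\varphi_i$. Then $\pi_\sigma F=g_i$, where $i$ is any index for which every difference $g_i-g_l$ is zero or has positive sign at $\sigma$. These differences lie in a simple space of dimension at most $k-1$. By Lemma 3.1, their signs together depend on at most $k-1$ coordinates of $\sigma$. So $\pi_\sigma F$ is independent of some coordinate, and $\Pi(F)=0$.

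Now let $F=\max(0,P_1,\dots,P_k)$ and $g_j=\pi_\sigma P_j$. The family $g_j$ has sign $\sigma_j$. By Lemma 3.1, the $g_j$ have distinct orders and are therefore linearly independent. Number them so that the orders increase. Then $\pi_\sigma F=g_j$ for the first $j$ with $\sigma_j=1$, and $\pi_\sigma F=0$ if there is no such $j$. The family $g_k$ occurs for exactly one $\sigma$. Hence $\Pi(F)\ne0$, and the lemma follows from the linearity of $\Pi$. ∎

**Remark.** Take distinct weights in $(1,2)$, the values $\xi_i^\sigma=\sigma_i$, and $\Lambda=2$. Then the lemma shows that $x_1,\dots,x_n$ is irreducible. This recovers $\operatorname{ar}(n,D)\ge n+1$.

## 4. PIECEWISE QUADRATIC FUNCTIONS

Near $(1,1)$, the three curves $y=1$, $z=y^2$ and $z=2y-1+s^2$ produce all eight sign vectors. We want many copies of this picture, each giving three signs at the cost of two variables. The coefficients of the curves must also become variables, and a graph will let different copies share them.

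Let $G$ be a bipartite graph with parts $I$ and $J$, each numbered by positive integers. Introduce variables $y_e,z_e$ for each edge $e=ij$, variables $a_i,c_i,d_i$ for $i\in I$, and variables $b_j,f_j$ for $j\in J$. Put

$$P_{e1}=d_iy_e-a_ib_j,\qquad P_{e2}=a_iz_e-y_e^2,\qquad P_{e3}=d_iz_e-2b_jy_e+c_if_j. \tag{4.1}$$

**Lemma 4.1.** *If $G$ has no cycle of length four, then the system of all the polynomials (4.1) is irreducible.*

**Proof:** The coordinates of $\sigma$ are $\sigma_{e1},\sigma_{e2},\sigma_{e3}$. For $e=ij$ set

$$u_e=\sigma_{e1}\sqrt{i+j+\sigma_{e3}/3},\qquad v_e=\sigma_{e2}/4.$$

Choose rationally independent numbers: $Y,Z,U$ close to $1$, $T$ close to $2$, and $\gamma_i,\gamma'_j$ close to $0$. The weight of a variable is the sum of the three middle entries in its row:

| variable | type | $I$-part | $J$-part | value |
|---|---|---|---|---|
| $y_e$ | $Y$ | $3\gamma_i$ | $\gamma'_j$ | $1+u_es$ |
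| $z_e$ | $Z$ | $\gamma_i$ | $2\gamma'_j$ | $(1+u_es)^2+v_es^2$ |
| $a_i$ | $2Y-Z$ | $5\gamma_i$ | $0$ | $1$ |
| $b_j$ | $T-Y$ | $0$ | $\gamma'_j$ | $1$ |
| $c_i$ | $T-U$ | $3\gamma_i$ | $0$ | $1-is^2$ |
| $d_i$ | $T-Z$ | $2\gamma_i$ | $0$ | $1$ |
| $f_j$ | $U$ | $0$ | $2\gamma'_j$ | $1-js^2$ |

We may assume that all these weights lie in $(0.9,1.1)$, and we take $\Lambda=2.5$. Only monomials of degree at most two have weight at most $\Lambda$, and those of different degrees have different weights. Distinct variables also have distinct weights. Quadratic monomials of equal weight must agree in type, in $I$-part and in $J$-part.

The only coincidences of type between different pairs of letters are

$$yy\sim az,\qquad ab\sim dy,\qquad cf\sim by\sim dz.$$

In each case, comparison of the $I$-parts and $J$-parts forces all the indices to come from one edge. This gives the classes

$$\{y_e^2,\ a_iz_e\},\qquad\{a_ib_j,\ d_iy_e\},\qquad\{c_if_j,\ b_jy_e,\ d_iz_e\}. \tag{4.2}$$

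Two distinct monomials with the same letters can have equal weight only through an exchange of indices that carry equal coefficients. For $yy$ and $zz$ this would require a cycle of length four. The remaining possibilities are

$$\{c_{i'}y_{ij},\ c_iy_{i'j}\},\qquad\{b_{j'}y_{ij},\ b_jy_{ij'}\},\qquad\{f_{j'}z_{ij},\ f_jz_{ij'}\}, \tag{4.3}$$

with $i\ne i'$ and $j\ne j'$. Every other class of equal weight consists of one monomial.

The value of every monomial tends to $1$, so one-element classes give simple spaces. For (4.2), substitution of the values gives

$$P_{e1}=u_es,\qquad P_{e2}=v_es^2,\qquad b_jy_e-c_if_j=u_es+O(s^2),$$

$$P_{e3}=(u_e^2+v_e-i-j)s^2+O(s^4)=\Big(\frac{\sigma_{e3}}3+\frac{\sigma_{e2}}4\Big)s^2+O(s^4).$$

Thus each class in (4.2) spans a space with a basis of simple families of distinct orders. Moreover, $P_{el}$ has sign $\sigma_{el}$ for $l=1,2,3$.

A class in (4.3) involves two adjacent edges $e,e'$. The difference of its two values is $(u_e-u_{e'})s+O(s^2)$, or twice this. Adjacent edges have different sums $i+j$. Hence one of the two edges, say $e$, satisfies $|u_e|>|u_{e'}|$ for all $\sigma$, and the difference has sign $\sigma_{e1}$. These classes also give simple spaces, so Lemma 3.2 applies. ∎

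**Theorem 4.1.** *On $\mathbf R^n$ there is an irreducible system of $\frac32n-O(n^{2/3})$ quadratic forms. On $\mathbf R^{527}$ there is one of $558$ quadratic forms. In particular, (1.2) holds and $\operatorname{ar}(527,2)\ge559$.*

**Proof:** A graph with $N$ edges gives $3N$ forms in $2N+3|I|+2|J|$ variables. The point–line incidence graph of a projective plane of prime order $q$ has no cycle of length four. For it, $|I|=|J|=q^2+q+1$ and $N=(q+1)(q^2+q+1)$. When $q=5$ we obtain $558$ forms in $527$ variables.

For large $n$, choose a prime $q\in[n^{1/3},2n^{1/3}]$ and keep only $\lfloor(n-5(q^2+q+1))/2\rfloor$ of the edges. This proves the first assertion. The upper bound in (1.2) is Theorem 2.1 with $D=2$. ∎

## 5. A BLOCK WITH MANY SIGNS

For higher degrees we replace the two variables of an edge by a block of $p$ variables that carries $(p-1)\kappa$ signs. Fix integers $p\ge2$, $\kappa\ge2$ and odd primes

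$$m=m_1>m_2>\dots>m_p>2^\kappa/\kappa+2. \tag{5.1}$$

Put $K=\{1,\dots,p-1\}\times\{1,\dots,\kappa\}$. In this section, families are indexed by $\tau\in\{-1,1\}^K$.

We use the balanced Gray codes of Bhat and Savage [10]. Their theorem implies that the vectors of $\{-1,1\}^\kappa$ can be listed so that each coordinate changes at most $2^\kappa/\kappa+2$ times.

**Lemma 5.1.** *There exist*

- *a set $A\subset\mathbf Z_+^p$ of at most $pm$ vectors, each with coordinate sum at most $m$,*
- *families $\eta_1,\dots,\eta_p$ tending to $1$,*
- *polynomials $\psi_{j,\alpha}(s)$ for $j\in K$, $\alpha\in A$, independent of $\tau$, with $\psi_{j,\alpha}(0)=1$,*

*such that for every $j\in K$ the space*

$$W_j=\operatorname{span}\{\,\psi_{j,\alpha}\eta^\alpha\mid\alpha\in A\,\}$$

*is simple and contains a member of sign $\tau_j$.*

**Proof:** Let $\theta(\omega)\in\{1,\dots,2^\kappa\}$ be the position of $\omega\in\{-1,1\}^\kappa$ in the list above. Placing a simple root at each change of the $l$-th coordinate, we obtain a polynomial $g_l$ with

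$$\deg g_l<m_p,\qquad\operatorname{sign}g_l(\theta(\omega))=\omega_l.$$

For $i<p$ put $u_i=\theta(\tau_{i1},\dots,\tau_{i\kappa})>0$, and define $u_p<0$ by

$$u_1^{m_1}+\dots+u_p^{m_p}=0. \tag{5.2}$$

Set

$$Q=m_1\cdots m_p,\qquad s_i=s^{Q/m_i},\qquad\eta_i=\exp(u_1s_1+\dots+u_is_i).$$

For $0\le a\le m_i$ define the exponent vectors $\alpha(1,a)=(a,0,\dots,0)$ and

$$\alpha(i,a)=(m_1-m_2,\dots,m_{i-2}-m_{i-1},\ m_{i-1}-a,\ a,\ 0,\dots,0),\qquad i\ge2.$$

They are nonnegative, have coordinate sum at most $m$, and satisfy

$$\eta^{\alpha(i,a)}=\exp(m_1u_1s_1+\dots+m_{i-1}u_{i-1}s_{i-1}+au_is_i).$$

These vectors form a chain of $p$ segments. The only coincidences among them are the *junctions* $\alpha(i,m_i)=\alpha(i+1,0)$, $i<p$. Let $A$ be the chain with the junctions removed. Then $|A|\le pm$.

Fix $j=(i_0,l_0)\in K$. Put $h_i(u)=u^{m_i}/m_i!$ for $i\ne i_0$, and

$$h_{i_0}(u)=u^{m_{i_0}}/m_{i_0}!+\varepsilon g_{l_0}(u).$$

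Take $\varepsilon>0$ so small that $h_i^{(m_i-l)}(u_i)$ has the sign of $u_i^l$ for all $i$, all $0\le l\le m_i$ and all $\tau$. These signs do not depend on $\tau$. Define

$$\phi_i(z)=\sum_{l=0}^{m_i}h_i^{(m_i-l)}(0)\,z^l,\qquad\Gamma_i(z)=\phi_i(z)\exp(u_iz).$$

Then $\phi_i(0)=1$. Multiplying the two series and applying Taylor's formula to the derivatives of $h_i$, we find

$$\Gamma_i(z)=\sum_{l=0}^{m_i}h_i^{(m_i-l)}(u_i)\,z^l+O(z^{m_i+1}). \tag{5.3}$$

Attach to the point $\alpha=\alpha(i,a)$ the family

$$Y_{i,a}=\Gamma_1(m_1s_1)\cdots\Gamma_{i-1}(m_{i-1}s_{i-1})\,\Gamma_i(as_i).$$

The two definitions at a junction agree. We have $Y_{i,a}=\psi_{j,\alpha}\eta^\alpha$, where $\psi_{j,\alpha}$ is the corresponding product of the $\phi$'s and has the required properties. By (5.3), for $1\le l\le m_i$,

$$\Delta_{i,l}:=\sum_{a=0}^l(-1)^{l-a}\binom laY_{i,a}=\big(l!\,h_i^{(m_i-l)}(u_i)+o(1)\big)\,s^{lQ/m_i}. \tag{5.4}$$

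Regard the $Y_{i,a}$ for a moment as formal symbols, one for each point of the chain. The passage from them to $Y_{1,0}=1$ and the $\Delta_{i,l}$ is triangular. So every combination of the symbols is uniquely a combination of $1$ and the $\Delta_{i,l}$.

The families $1$ and $\Delta_{i,l}$ with $l<m_i$ are simple and have constant signs. Their orders are less than $Q$, and are distinct because the $m_i$ are distinct primes. The remaining families $\Delta_{i,m_i}$ have order $Q$. Consequently, a combination is simple whenever it involves $1$ or some $\Delta_{i,l}$ with $l<m_i$.

It remains to consider combinations $\sum_i\mu_i\Delta_{i,m_i}$. Since $m_{i+1}$ is odd, the $i$-th junction has coefficient $\mu_i-\mu_{i+1}$. The combination is therefore supported on $A$ exactly when all the $\mu_i$ are equal. By (5.2) and (5.4),

$$\sum_{i=1}^p\Delta_{i,m_i}=\big(\varepsilon\,m_{i_0}!\,g_{l_0}(u_{i_0})+o(1)\big)\,s^Q.$$

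This family belongs to $W_j$ and is simple with sign $\tau_j$. ∎

## 6. THE LOWER BOUND FOR LARGE DEGREES

We now replace the polynomials $\psi_{j,\alpha}$ by products of variables that are shared among many blocks. The sharing is governed by a hypergraph whose existence follows from the usual probabilistic argument for expanders.

**Lemma 6.1.** *Let $N,R\ge2$ and $q=\lceil40\sqrt{NR}\,\rceil$. Take eight disjoint sets of $q$ vertices. There exist $N$ edges, each containing one vertex from every set, such that any $r$ of them, $2\le r\le R$, cover more than eight vertices exactly once.*

**Proof:** Choose all vertices of all edges independently and uniformly. For $r$ given edges, expose the $8r$ choices successively. Each repeats an earlier one with conditional probability at most $r/q$. Hence at least $2r$ repetitions occur with probability at most

$$\binom{8r}{2r}(r/q)^{2r}\le(256r^2/q^2)^r.$$

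There are at most $(\mathrm eN/r)^r$ sets of $r$ edges. The total probability of these events is thus at most

$$\sum_{r\ge2}(256\,\mathrm eNR/q^2)^r<\sum_{r\ge2}2^{-r}<1.$$

If $r$ edges have fewer than $2r$ repetitions, then fewer than $4r$ of their choices fall on multiply covered vertices. So more than $4r\ge8$ vertices are covered once. ∎

In particular, the edges are distinct.

**Lemma 6.2.** *Assume (5.1), and let $N\ge2$. There is an irreducible system of $N(p-1)\kappa$ polynomials of degree at most $m+8$ in*

$$pN+O(p^2\kappa\,m^{3/2}\sqrt N)$$

*variables, where the implied constant is absolute.*

**Proof:** Put $L=18m+8$ and take the edges of Lemma 6.1 with $R=2L$. For every edge $e$ introduce *block variables* $y_e=(y_{e1},\dots,y_{ep})$. For every vertex $v$ introduce *coefficient variables* $b_{v,j,\alpha}$, $j\in K$, $\alpha\in A$. There are $pN+8q|K||A|$ variables, as required.

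Write $\sigma=(\sigma_e)$ with $\sigma_e\in\{-1,1\}^K$. The value of $y_e$ is the vector $\eta$ of Lemma 5.1, taken with $\tau=\sigma_e$. The value of $b_{v,j,\alpha}$ is $\psi_{j,\alpha}$ if $v$ lies in the first of the eight sets, and $1$ otherwise.

Choose vectors $\gamma_v\in(1,2)^p$ and numbers $\beta_{v,j}\in(L,L+1)$ so that all the $\gamma_{vi}$ and $\beta_{v,j}$ are rationally independent. Define

$$w(y_{ei})=\sum_{v\in e}\gamma_{vi},\qquad w(b_{v,j,\alpha})=\beta_{v,j}-(\gamma_v,\alpha),\qquad\Lambda=8(L+1).$$

Block variables have weight greater than $8$. Coefficient variables have weight greater than $L-2m=\Lambda/9$. Therefore a monomial of weight at most $\Lambda$ has at most $L$ block factors and at most eight coefficient factors.

Let $\sum_\alpha c_{j,\alpha}\psi_{j,\alpha}\eta^\alpha$ be a member of $W_j$ with sign $\tau_j$, and put

$$P_{e,j}=\sum_{\alpha\in A}c_{j,\alpha}\;y_e^\alpha\prod_{v\in e}b_{v,j,\alpha}. \tag{6.1}$$

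This polynomial has degree at most $m+8$. All its monomials have weight $\sum_{v\in e}\beta_{v,j}<\Lambda$, and its value has sign $\sigma_{e,j}$. Thus condition 2) of Lemma 3.2 holds.

To verify condition 1), fix $\chi\le\Lambda$ and consider the monomials of weight $\chi$. For such a monomial let $\mu_e\in\mathbf Z_+^p$ denote the exponent of $y_e$. By rational independence, the following data are common to all of them:

(a) the multiset of pairs $(v,j)$ occurring in the coefficient factors;

(b) for each vertex $v$, the vector $\sum_{e\ni v}\mu_e-\sum\alpha$, where the second sum runs over the factors $b_{v,j,\alpha}$ at $v$, with multiplicity.

Let $B$ be the set of vertices occurring in (a), so that $|B|\le8$. Take two of the monomials, and consider the edges $e$ at which their exponents $\mu_e$ differ. There are at most $2L$ such edges. By (b), any vertex covered by exactly one of them lies in $B$. Lemma 6.1 shows that there is at most one such edge, and if there is one, it equals $B$. Two cases remain.

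*All the monomials have the same block factors.* Then each member of $E_\chi$ is a fixed family tending to $1$, multiplied by a polynomial in $s$ that does not depend on $\sigma$. Hence $E_\chi$ is simple.

*The set $B$ is an edge $e$, and only $\mu_e$ varies among the block exponents.* Then each monomial has exactly one coefficient factor at every vertex of $e$, and no others. Let $b_{v,j,\alpha}$ be its factor at the vertex $v\in e$ from the first set. By (a), the index $j$ is the same for all the monomials. By (b), so is $\mu_e-\alpha$. The value of the monomial is therefore $\psi_{j,\alpha}\eta^\alpha$, with $\tau=\sigma_e$, multiplied by a common family tending to $1$. Up to this common factor, $E_\chi$ is a subspace of $W_j$. Hence it is simple.

By Lemma 3.2, the system (6.1) is irreducible. ∎

A suitable choice of the parameters now gives the main result.

**Theorem 6.1.** *There is an absolute constant $D_0$ such that, for $D\ge D_0$ and $n\ge D^4$, there exists an irreducible system of at least*

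$$n\,[\log_2(D\log_2D)-6]$$

*polynomials of degree at most $D$ on $\mathbf R^n$. Consequently, uniformly for $D\ge2$ and $n\ge D^4$,*

$$\operatorname{ar}(n,D)=n\log_2(D\log_2D)+O(n). \tag{6.2}$$

**Proof:** Put

$$\ell=\log_2D,\qquad p=\lceil\ell\rceil,\qquad\kappa=\lfloor\log_2(D\ell)\rfloor-2,\qquad N=\lfloor n(p-1)/p^2\rfloor.$$

For large $D$ we have $\kappa\ge\ell$, and hence $2^\kappa/\kappa+2\le D/4+2<D/2$. By the prime number theorem, the interval $(D/2,D-8]$ contains $p$ odd primes. They satisfy (5.1), and the polynomials of Lemma 6.2 have degree at most $D$.

The block variables number $pN\le n-n/p$. Since $\sqrt n\ge D^2$, the number of coefficient variables is

$$O(\ell^3D^{3/2}\sqrt n)=O(n\ell^3D^{-1/2}),$$

which is at most $n/p$ for large $D$. So $n$ variables suffice.

Finally, $\kappa/p\to1$ as $D\to\infty$. For large $D$, the number of polynomials is therefore

$$N(p-1)\kappa\ge n\Big(\kappa-\frac{2\kappa}p\Big)-p\kappa\ge n(\kappa-3)\ge n\,[\log_2(D\ell)-6].$$

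Together with Theorem 2.1, this gives (1.3), and hence (6.2) for $D\ge D_0$. For the finitely many smaller $D$, both $\operatorname{ar}(n,D)$ and the main term of (6.2) are $O(n)$. ∎

**Theorem 6.2.**

1) *For all sufficiently large $n$, every linear subspace of $C^\infty(\mathbf R^n)$ that contains the polynomials has arity at least $\frac14n\log_2n$.*

2) *For each fixed $C>0$, the order of $\operatorname{ar}(n,D)$ is $n\log D$ throughout the range $2\le D\le n^C$, with constants depending only on $C$.*

**Proof:** 1) Apply Theorem 6.1 with $D=\lfloor n^{1/4}\rfloor$. For large $n$ we have $\log_2D\ge\frac14\log_2n-1$ and $\log_2\log_2D\ge7$.

2) The upper bound is Theorem 2.1. Put $D'=\min(D,\lfloor n^{1/4}\rfloor)$, so that $\log D=O(\log D')$ whenever $D'\ge2$. If $D'$ is large, the irreducible system of degree at most $D'$ from Theorem 6.1 gives the lower bound. Otherwise $D$ is bounded in terms of $C$, and the bound $n+1$ from the remark in Section 3 suffices. ∎
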